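# Skyline Computation with Noisy Comparisons: The Trade-off between Queries and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the $k$ skyline points among $n$ points in dimension $d$ when each comparison errs with constant probability. Groz, Mallmann-Trenn, Mathieu and Verdugo reach error probability $\delta$ with $O(nd\log(dk/\delta))$ sequential queries. We give an algorithm that asks $O(nd\log(k/\delta))$ queries in few rounds, and that trades further queries for fewer rounds. For constant $\delta$, we prove this whole trade-off optimal in every fixed dimension $d\ge2$, and more generally for $2\le d\le k^{1-\Omega(1)}$. In particular, the number of rounds needed by query-optimal algorithms is
$$\Theta\big(\log k+\min\{k,\log\log n\}\cdot(1+\log^*n-\log^*k)\big).$$

## 1 Introduction

A point $q$ *strictly dominates* $p$ if $p_i\le q_i$ for all coordinates $i$ and one of these inequalities is strict. The *skyline* $\mathrm{sky}(X)$ is the set of points of $X$ that no point of $X$ strictly dominates. Computing it is a classical problem in geometry and databases [KLP75, KS85]. We write $n=|X|$ and $k=|\mathrm{sky}(X)|$, and $d$ for the dimension.

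*Model and parameters.* We use the noisy comparisons of [FRPU94]. A query asks whether $p_i<q_i$, and each answer is wrong independently with probability $1/3$. A *round* is a batch of queries, all chosen before any of them is answered. The model is motivated by crowdsourcing [GM15], where queries determine the price of a computation and rounds determine the waiting time. We count only these two resources.

Groz, Mallmann-Trenn, Mathieu and Verdugo [GMMV20] gave algorithms with $O(nd\log(dk/\delta))$ and $O(ndk\log(k/\delta))$ queries, and a lower bound of $\Omega(nd\log k)$ for $d\le k$. Their algorithms, like the output-sensitive ones in [GM15], rely on extracting skyline points one at a time. We determine how much of this adaptivity is necessary.

Logarithms are binary. For a parameter $b\ge2$, the factor by which we are willing to overspend on queries, put
$$\mu=\min\{k,\ \log(2+\log_b n)\},\qquad \lambda_z(x)=\max\{1,\ \log^*x-\log^*z\}.$$

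*Contributions.*

- In every dimension, and without knowing $k$, the skyline can be computed with $O(b\,nd\log(k/\delta))$ queries in $O(\log_b(k/\delta)+\mu\,\lambda_{bk}(n)\,\lambda_{bk}(d))$ rounds (Theorem 1). For $b=2$ this improves both query bounds of [GMMV20].
- For $2\le d=O(k^{1-\gamma})$, with $\gamma>0$ fixed, every algorithm with $O(b\,nd\log 2k)$ queries needs $\Omega(\log_bk+\mu\,\lambda_{bk}(n))$ rounds (Theorem 2). Here $\lambda_{bk}(d)=O(1)$, so for constant $\delta$ the bounds match for all $n$, $k$ and $b$.
- With exact comparisons, in the same range of $d$, the tight bound is $\Theta(\log_bk+\mu)$ (Remark 1).

| Skyline size | $k=O(1)$ | $k=\log^*n$ | $\log\log n\le k\le\log n$ | $k\ge\log n$ |
|---|---|---|---|---|
| Rounds | $\Theta(\log^*n)$ | $\Theta((\log^*n)^2)$ | $\Theta(\log\log n)$ | $\Theta(\log k)$ |

*Figure 1: Rounds needed with $O(n\log 2k)$ queries, for fixed $d\ge2$ and fixed $\delta$.*

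*Technical core.* The algorithm repeatedly draws a sample, lifts all sample points at once to maximal points above them, and discards what these dominate. Early discards are made with low confidence and may lose skyline points. The lifted points nevertheless remain valid for pruning, so no progress is lost when the estimate of $k$ increases.

The lower bound uses nested intervals on an antichain. Each interval is delimited by two hidden skyline points. Noise conceals these points for about $\lambda_{bk}(n)$ rounds, and until they are found the algorithm cannot concentrate its queries on the next interval. This is why $\mu$ and $\lambda_{bk}(n)$ multiply.

*Related work.* Groz and Milo [GM15] analyse the rounds of their algorithms, but their output-sensitive query bounds are at least linear in $k$. Goyal and Saks [GS10] proved the $\Omega(\log^*n)$ round bound for noisy OR and also treated the maximum. Cohen-Addad, Mallmann-Trenn and Mathieu [CMM20] obtained tight trade-offs for maximum and top-$k$; see also [New09, BMW16]. Our sieve, with its tower of confidence levels, follows this line of work, as does the tower in Lemma 6.

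Gupta and Sen [GuS97] compute noiseless planar hulls on a PRAM with $O(n\log k)$ work in $O(\log k\log\log n)$ expected time. Goodrich and Sridhar [GoS25] treat parallel hulls under noise. We borrow pruning by random samples from [CS89, GuS97], lifting from [Cla94, GMMV20], and squared guesses from [Cha96]. The counting in Lemma 5 follows Boppana's argument for parallel sorting [Bop89].

*Organization.* Section 2 provides two subroutines, and Section 3 turns them into dominance tests. Section 4 gives the algorithm and Section 5 the lower bound. The longer proofs are in the appendices.

## 2 Preliminaries

Points have distinct identifiers and may share coordinates. Write $p\sqsubseteq q$ if $q$ is the same item as $p$ or strictly dominates it. The skyline is the set of maximal elements of this partial order. The lexicographic order $<_{\rm lex}$, with identifiers breaking ties, is a linear extension of $\sqsubseteq$.

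**Lemma 1.** *Let $Y,R\subseteq X$, $i\in[d]$, $b\ge2$ and $G\ge|R|+2$. With $O((|Y|+|R|)\,b\log G)$ queries and $O(1+\log_b(|R|+2))$ rounds, one can estimate the bits $[x_i<p_i]$ and $[p_i<x_i]$ for all $(x,p)\in Y\times R$, each with error probability at most $G^{-2}$.*

The proof combines standard sorting and searching techniques and is in Appendix A.

The second subroutine works on a list of items, some of which are *marked*. Marks can only be tested with error. The errors within a stage need not be independent.

> **Algorithm Sieve** (see Lemma 2)
>
> **input:** a list of $N$ items, an integer $u\ge1$, and $H\ge2^{32}$
>
> Let $H_1=H$ and $H_{s+1}=2^{H_s^{1/4}}$. For stages $s=1,2,\dots$:
> 1. Test each of the $N_s$ remaining items with error probability at most $H_s^{-2}$.
> 2. Keep only the first $u+\lfloor N_s/H_s\rfloor$ items that test positive.
> 3. If $N_s/H_s<u$, return the remaining items.

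**Lemma 2.** *Sieve has $O(\lambda_H(N))$ stages and returns fewer than $2u$ items. If stage $s+1$ takes place, then $u\le N/H_s$ and $N_{s+1}\le2N/H_s$. Each of the first $u$ marked items is returned with probability at least $1-2/H$. For $u=1$, with that probability the output is the first marked item, or is empty if no item is marked.*

*Proof.* We have $x^{1/4}\ge8\log x$ for $x\ge2^{32}$. Hence $H_{s+1}\ge H_s^8$ and $H_{s+2}\ge2^{H_s}$. The procedure stops at the latest when $H_s>N$, which bounds the number of stages. The size bounds follow from lines 2 and 3.

By Markov's inequality, stage $s$ has more than $N_s/H_s$ false positives with probability at most $1/H_s$. Otherwise, any of the first $u$ marked items that tests positive is kept. Such an item is therefore lost with probability at most $\sum_s(H_s^{-1}+H_s^{-2})\le2/H$. For $u=1$, the last stage has $N_s/H_s<1$, so outside the same bad events it has no false positive. ∎

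## 3 Dominance Tests in Few Rounds

The *type* of a pair $(x,p)$ records the first coordinate with $x_i<p_i$ and the first with $p_i<x_i$, or their absence. Together with the identifiers, it determines how $x$ and $p$ are related under $\sqsubseteq$ and $<_{\rm lex}$.

**Lemma 3.** *For $H\ge\max\{|R|,2^{32}\}$, a procedure $\mathrm{Types}(Y,R,b,H)$ estimates the type of every pair in $Y\times R$, each with error probability at most $H^{-4}$. It uses $O((|Y|+|R|)\,bd\log H)$ queries and $O(\log_b(|R|+2)+\lambda_H(d))$ rounds.*

*Proof.* For each pair and each of the two directions, run Sieve on the list of coordinates with $u=1$ and parameter $G=H^5$. All these sieves run in parallel. The error per pair is at most $4/G\le H^{-4}$.

One application of Lemma 1 per coordinate supplies the first-stage tests of all the sieves. Later tests are majority votes over direct queries. If $G_1,G_2,\dots$ are the confidence levels, Lemma 2 bounds the cost of these later tests by
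$$\sum_sO\big((d/G_s)\log G_{s+1}\big)=O(d/G^{3/4})=O(d/H)$$
per pair. Over all pairs this is $O(|Y|d)$. ∎

**Lemma 4.** *Let membership of a point $x$ in $M\subseteq X$ be determined by its identifier and the types of $(x,p)$, $p\in R$. Let $|R|\le\min\{u,H\}$ and $H\ge2^{32}$. A procedure $\mathrm{Filter}(Y,R,M,u,b,H)$ returns fewer than $2u$ points of $Y$, using*
$$O((|Y|+|R|)\,bd\log H)\ \text{queries and}\ O\big(\log_b(|R|+2)+\lambda_H(n)\lambda_H(d)\big)\ \text{rounds}.$$
*If $|M\cap Y|\le u$, each point of $M\cap Y$ is returned with probability at least $1-2/H$.*

*Proof.* Run Sieve on $Y$, with $M$ as the marked set. Stage 1 tests with $\mathrm{Types}(Y,R,b,H)$. Stage $s\ge2$ tests the remaining points with $\mathrm{Types}(\cdot,R,H^{1/4},H_s)$. A test errs with probability at most $|R|H_s^{-4}\le H_s^{-2}$.

If stage $s+1$ takes place, then $N_{s+1}+|R|\le3|Y|/H_s$ by Lemma 2. That stage therefore uses $O(|Y|d/\sqrt{H_s})$ queries. Since $|R|\le H$, it uses $O(\lambda_H(d))$ rounds. Summing over the stages gives the bounds. ∎

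## 4 Skyline Computation in Few Rounds

For $P\subseteq X$, let $U(P)$ be the set of points $x$ for which no $p\in P$ has $x\sqsubseteq p$. Thus $\mathrm{sky}(X)\subseteq P\cup U(P)$ for every $P$. Let $\mathrm{top}(p,A)$ be the lexicographically largest $y\in A\cup\{p\}$ with $p\sqsubseteq y$. The point $\mathrm{top}(p,X)$ always lies on the skyline.

Put $\nu=\lfloor n^{1/30}\rfloor$, and write $\mathrm{Resolve}(A)$ for $\mathrm{Types}(A,A,\sqrt\nu,n)$. We use it only when $n$ is large and $|A|=O(n/\nu)$. It then finds all types within $A$ with probability at least $1-n^{-2}$, using $O(nd\log n/\sqrt\nu)$ queries and $O(\lambda_n(d))$ rounds.

The algorithm keeps an estimate $K$ of $k$, a set $P$ of pruning points, a number $g$ with $|U(P)|\le n/g$, and a set $Y$ of candidates. When $K$ increases, $Y$ is rebuilt from $X$, while $P$ and $g$ are kept. Below, $C_0\ge2^{32}$ is a large constant, and samples are uniform with replacement.

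```
Algorithm SkyRounds(X, b, δ)                              (see Theorem 1)
input:  points X, overhead b ≥ 2, error probability δ
output: sky(X), with probability at least 1 − δ

 1  K ← ⌈C₀b/δ⌉;  P ← ∅;  g ← 1
 2  while K ≤ ν do                                        {an epoch}
 3     Y ← Filter(X, P, U(P), ⌈n/g⌉, b, K⁶)
 4     while g < ν do                                     {a step}
 5        z ← Kg;  a ← b√g
 6        Z ← ⌈√n⌉ samples from X;  R ← z³ samples from X
 7        Resolve(P ∪ Z ∪ R)
 8        if Z ∩ U(P) = ∅ then g ← ν else
 9           add one point of Z ∩ U(P) to R
10           y_p ← top(p, P ∪ Z) for p ∈ R;  R′ ← R ∪ {y_p : p ∈ R}
11           let M denote {x : p ⊑ x and y_p <lex x for some p ∈ R}
12           F ← Filter(Y, R′, M, ⌈n^(3/4)⌉, a, z⁶)
13           Resolve(F ∪ R′);  P′ ← P ∪ {top(p, F ∪ {y_p}) : p ∈ R}
14           if |P′| > K then go to line 18
15           P ← P′;  g ← min{ν, Kg²}
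16        Y ← Filter(Y, P, U(P), ⌈n/g⌉, a, z⁶)
17     Resolve(P ∪ Y);  if |sky(P ∪ Y)| ≤ K then return sky(P ∪ Y)
18     K ← K²
19  return the skyline determined by Types(X, X, b, K³⁰)
```

**Theorem 1.** *Let $b\ge2$ and $0<\delta\le1/2$. On every input $X$, with probability at least $1-\delta$, $\mathrm{SkyRounds}(X,\max\{2,\sqrt b\},\delta)$ returns $\mathrm{sky}(X)$ within*
$$O(b\,nd\log(k/\delta))\ \text{queries and}\ O\big(\log_b(k/\delta)+\mu\,\lambda_{bk}(n)\,\lambda_{bk}(d)\big)\ \text{rounds}.$$

The proof is in Appendix A. Every step except the last of its epoch both enlarges $P$ and squares $Kg$. These two measures of progress give the two terms of the minimum in $\mu$.

## 5 Lower Bound

**Theorem 2.** *Fix $C\ge1$ and $0<\gamma\le1$. Let $n\ge2$, $1\le k\le n$, $b\ge2$ and $2\le d\le Ck^{1-\gamma}$. Suppose that, on every input of $n$ points in dimension $d$ with at most $k$ skyline points, a randomized algorithm returns the skyline within $Cb\,nd\log(2k)$ queries and $r$ rounds with probability at least $2/3$. Then*
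$$r=\Omega\big(\log_bk+\mu\,\lambda_{bk}(n)\big),$$
*where the constant depends only on $C$ and $\gamma$.*

The proof is in Appendix B.

Doubling $k$ changes $\lambda_{bk}(n)$ by at most one, and $\lambda_{bk}(n)=O(1)$ once $k\ge\log(2+\log_bn)$. So the bound is nondecreasing in $k$ up to a constant factor. For constant $\delta$, Theorem 1 therefore matches it on the whole class of inputs with at most $k$ skyline points.

**Remark 1.** With exact comparisons, the first stage of every sieve already identifies the marked items. The $\lambda$ factors then disappear from Theorem 1. The proof of $r=\Omega(\log_bk+\mu)$ in Appendix B does not use noise. In the range of Theorem 2, the noiseless round complexity is thus $\Theta(\log_bk+\mu)$.

## 6 Conclusion

For constant error and $2\le d=O(k^{1-\gamma})$, the trade-off between queries and rounds is now known up to constant factors. Theorem 1 also holds in larger dimensions, but we do not claim that its round bound is optimal there. We also leave open the best dependence of the number of rounds on $\delta$, and we have not optimized the computation between rounds.

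## Appendix A: Upper Bounds

### Proof of Lemma 1

Let $m=|R|$. If $m$ is bounded, direct majority votes suffice. So assume that $m$ is large and, without loss of generality, that $b\le m$ is an integer.

It is enough to achieve error $1/(4m)$ per bit with $O(b\log m)$ queries per point. Indeed, the majority of $s=\lceil4\log G/\log m\rceil$ parallel copies then errs with probability at most $m^{-s/2}\le G^{-2}$.

Break ties in coordinate $i$ once by increasing and once by decreasing identifier. A comparison in either total order is one query, and $x_i<p_i$ exactly when $x$ precedes $p$ in both. It remains to sort $R$ in a total order and to locate each point of $Y\setminus R$ in it.

*Searching.* We use a $b$-ary version of the walk in [FRPU94]. Take a $b$-ary search tree of height $h=\lceil\log_b(m+1)\rceil$ over the gaps of the sorted list, padded if necessary. Attach to each leaf an infinite path of copies of that leaf.

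A move compares $x$ with the at most $b+1$ items that delimit the children of the current node. Each comparison is repeated $O(\log b)$ times, so that the move errs with probability at most $b^{-20}$. The walk goes to the parent if $x$ appears to lie outside the current interval, and to the indicated child otherwise.

A correct move decreases the distance to the correct node of depth $3h$, and a wrong move increases it by at most one. After $3h$ moves the walk is therefore below the correct leaf, unless at least $h$ moves were wrong. That has probability at most $2^{3h}b^{-20h}\le m^{-17}$. The search uses $O(b\log m)$ queries and $3h$ rounds.

*Sorting.* Put $\Lambda=\log m$. There are sorting networks of depth $O(\log m)$ on $m$ inputs [AKS83]. As in [AAV86], $s$ consecutive layers can be evaluated in one round: each of their outputs depends on at most $2^s$ of their inputs, and we compare all pairs among these. Repeat each comparison $O(\Lambda)$ times. For $2\le a\le m$, this sorts $m'\le m$ items with $O(am'\Lambda^2)$ queries, $O(\log_am)$ rounds and error $m^{-2}$. If $b\ge\Lambda^2$, the choice $a=\sqrt b$ finishes the proof.

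Otherwise, sort $\lceil m/\Lambda^2\rceil$ random pivots in this way with $a=\Lambda$, and locate all other items among the pivots by searching. Except with probability $O(m^{-2})$, all this is correct and every gap receives at most $\Lambda^4$ items.

Sort each gap by a network, with $O(\log\Lambda)$ repetitions per comparison and error at most $\Lambda^{-10}$ per gap. By a Chernoff bound, at most $2m\Lambda^{-10}$ gaps fail, except with probability $O(m^{-2})$. Detect the failures by comparing consecutive items $O(\Lambda)$ times. Repair each failed gap by comparing all its pairs $O(\Lambda)$ times, at cost $O(\Lambda^9)$.

In total this takes $O(bm\Lambda)$ queries and $O(\log_bm)$ rounds, with error $O(m^{-2})$. A run that would exceed these bounds is stopped and counted as an error. ∎

### Proof of Theorem 1

We analyse $\mathrm{SkyRounds}(X,b,\delta)$ and prove the stated round bound together with the query bound $O(b\,nd\log(bk/\delta))$. Replacing $b$ by $\max\{2,\sqrt b\}$ then gives the theorem, since this changes the round bound by only a constant factor.

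If an epoch takes place, then $n\ge C_0^{30}$. In each step $z\le\nu^2$, so $|R|\le n^{1/5}+1$. Also $|P|\le K\le\nu$ throughout an epoch. Hence all calls satisfy the size conditions of Lemmas 3 and 4.

**Invariants.** For each value of $K$, fix a set $S_K$ of $\min\{k,K+1\}$ skyline points. We show that the following hold with high probability.

1. After each update of $P$ and $g$, we have $|U(P)|\le n/g$.
2. After lines 3 and 16, we have $S_K\subseteq P\cup Y$.
3. Line 13 computes $P'=P\cup f(R)$, where $f(x)=\mathrm{top}(x,P\cup Z\cup Y)$.

We bound the probability of a first violation, and count any error of Resolve as a violation.

Given (1), Lemma 4 shows that line 3 or line 16 loses a point of $S_K\setminus P$ with probability at most $2(K+1)/K^6$. This gives (2).

Consider a step, and let $\ell=\lceil4\sqrt n\ln n\rceil$. The sample $Z$ misses a fixed set of $\ell$ points with probability at most $n^{-4}$. Apply this to $U(P)$ and, for every $p\in X$, to the $\ell$ lexicographically largest points of $\{x:p\sqsubseteq x\}$, whenever these sets are large enough. Except with probability $O(n^{-3})$, we obtain two facts:

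- If $Z\cap U(P)=\emptyset$, then $|U(P)|<\ell\le n/\nu$. So line 8 preserves (1).
- At line 11, $|M|\le|R|\ell\le n^{3/4}$.

For $p\in R$, either $f(p)=y_p$ or $f(p)\in M\cap Y$. By Lemma 4, all points $f(p)$ of the second kind are in $F$, except with probability $2|R|/z^6=O(K^{-3})$. Since $F\subseteq Y$, this gives (3).

It remains to check (1) at line 15. Let $\eta=1/(Kg^2)$. The map $f$ is independent of the $z^3$ draws that form $R$. Reveal these draws one by one. As long as more than $\eta n$ points have an $f$-value not yet seen, the next draw shows a new value with probability more than $\eta$. So the probability that more than $\eta n$ such points remain at the end, while at most $K$ values have been seen, is at most
$$\Pr[\mathrm{Bin}(z^3,\eta)\le K]\le e^{-K^2/8}.$$
If line 15 is reached, at most $K$ values were seen. A point $x$ with $f(x)\in f(R)$ is outside $U(P')$, because $x\sqsubseteq f(x)$. Hence $|U(P')|\le\eta n$, as required.

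The point added at line 9 has its $f$-value outside $P$. So every execution of line 15 enlarges $P$, and an epoch has at most $K+1$ steps. An epoch thus contains a first violation with probability $O(K^{-2})$. At line 19 we have $K^{30}>n$, so that line errs with probability at most $K^{-2}$. The sum over all values of $K$ is at most $\delta$ when $C_0$ is large. From now on, assume that there is no violation and no error at line 19.

**Correctness.** Consider line 17. If $K<k$, the $K+1$ points of $S_K$ all belong to $\mathrm{sky}(P\cup Y)$, so nothing is returned. If $K\ge k$, then $P\cup Y$ contains $\mathrm{sky}(X)$, so $\mathrm{sky}(P\cup Y)=\mathrm{sky}(X)$.

When $K\ge k$, we also have $f(p)=\mathrm{top}(p,X)$, so only skyline points are added to $P$. Epochs with $K<k$ add fewer than $k$ points in total. Hence $|P|<2k$ always. An epoch with $K\ge2k$ cannot be left at line 14, and so it returns the skyline. The last value of $K$ is therefore at most $\max\{\lceil C_0b/\delta\rceil,4k^2\}$. Summing over the values taken by $K$,
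$$\sum_K\log K=O(\log(bk/\delta)).\tag{A}$$

**Counting the steps.** A *unit* is a step, or an execution of line 3 or line 19. For these two lines set $z=K$.

The $i$-th value of $K$ is at least $b^{2^{i-1}}$. Every step other than the last of its epoch squares the product $Kg$, which never decreases. So for every $t\geq 1$, the number of units with $z\le t$ is $O(\log(2+\log_bt))$.

All units except line 19 have $z\le n$. Moreover, there are $O(k)$ epochs, and fewer than $2k$ steps enlarge $P$. Thus there are $O(\mu)$ units.

**Queries.** Lines 3 and 19 each cost $O(b\,nd\log K)$. A step that starts with value $g$ has $|Y|=O(n/g)$, so its calls to Filter cost
$$O\big(b\,nd\log(Kg)/\sqrt g\big).$$
Within an epoch, $g$ grows by a factor of at least $K$ between steps, so these costs sum to $O(b\,nd\log K)$. All calls to Resolve together cost $O(\mu\,nd\log n/\sqrt\nu)=O(nd)$. The query bound follows from (A).

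**Rounds.** Charge line 17 to line 3 of its epoch. Each unit then uses $O(\lambda_z(n)\lambda_z(d))$ rounds plus a search term. The search term is $O(\log_bK)$ for lines 3 and 19, and $O(\log_{b\sqrt g}(Kg))$ for a step. The latter is $O(\log_bK)$ for the first step of an epoch. It is $O(1)$ for later steps, since they have $g\ge K$. By (A), the search terms sum to $O(\log_b(k/\delta)+\mu)$.

Units with $z\ge\log(bk)$ have $\lambda_z\le2\lambda_{bk}$, so they contribute $O(\mu\,\lambda_{bk}(n)\lambda_{bk}(d))$ further rounds.

Suppose some unit has $z<\log(bk)$. Since $z\ge C_0b$, it follows that $k$ is large and $b\le\log k$. Hence $\mu=\Omega(\log\log k)$. There are $O(\log\log\log k)$ such units, and each has $\lambda_z=O(\log^*k)\,\lambda_{bk}$. As $(\log^*k)^2\log\log\log k=O(\log\log k)$, their contribution obeys the same bound. ∎

## Appendix B: Lower Bounds

Stop the algorithm when it would exceed either budget, and take the most frequent output of a constant number of parallel copies. We may then assume that it always uses at most $r$ rounds and $Q=O(b\,nd\log2k)$ queries, and that it succeeds with probability $0.99$. We take $Q\ge nd$ and assume that every query involves two distinct points. Clearly $r\ge1$.

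### B.1 The Cost of Searching

**Lemma 5.** $r=\Omega(\log_bk)$.

*Proof.* We may assume that $k$ is large. Group the coordinates into $h=\lfloor d/2\rfloor$ planes, and set any leftover coordinate to zero. Let $m=\lfloor k/(2h)\rfloor=\Omega(k^\gamma)$.

For each plane $j$ and each label $\ell\in[m]$, create an *anchor* that lies at $(\ell,-\ell)$ in plane $j$ and at $(m+1,m+1)$ in the other planes. There remain $N\ge n/2$ *ordinary* points. For each ordinary $x$, give each *cell* $(x,j)$, $j\in[h]$, a uniform label in $[m]$, and choose a uniform plane $j_x$, all independently. In a plane where its label is $\ell$, place $x$ at $(\ell-\frac14,-\ell)$ if that plane is $j_x$, and at $(\ell+\frac14,-\ell)$ otherwise.

In this input $X$, every ordinary point is strictly dominated by an anchor. Let $X^x$ be the input in which $x$ uses $+\frac14$ in plane $j_x$ as well. There $x$ is a skyline point, because every other point lies at some $(\ell',-\ell')$ or $(\ell'-\frac14,-\ell')$ in some plane. Both inputs have at most $hm+1\le k$ skyline points.

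*Many cells are hit.* A cell $(x,j)$ is *hit* when a query in plane $j$ compares $x$ with a point that has the same label in that plane. Run the algorithm on $X$ and on $X^x$ with the same coins and noise. The runs ask the same queries up to and including the first round in which $(x,j_x)$ is hit. The correct outputs differ, so this cell is hit with probability at least $0.98$.

Order the planes by the first round in which $(x,j)$ is hit in the run on $X^x$. Put planes that are never hit last, and break ties by index. This order is independent of $j_x$. So with probability at least $0.48$, the cell $(x,j_x)$ is hit and $j_x$ has position at least $h/2$. In that case at least $h/2$ cells of $x$ are hit in the run on $X$.

The expected number of cells hit on $X$ is thus at least $0.24Nh$. Consequently, at least $Nh/8$ cells are hit with probability at least $0.1$.

*Counting executions.* Fix the coins and the noise, and let $V=nd$ and $\beta=Q/V$. A round with $q$ queries defines a graph on the $V$ coordinate entries. Its true answers are determined by two acyclic orientations, obtained by breaking ties in two opposite ways. An acyclic orientation is determined by its out-degrees. So the round has at most $\prod_v(1+\deg v)^2\le(1+2q/V)^{2V}$ outcomes. By concavity of the logarithm, there are at most $(1+2\beta/r)^{2Vr}$ executions.

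Regard the cells as vertices, and merge all anchors into one more vertex. If $Nh/8$ cells are hit, the hitting queries contain a forest with $f=\lceil Nh/16\rceil=\Theta(V)$ edges. For a fixed forest of queries, all $f$ label equalities hold with probability $m^{-f}$. A union bound over executions and forests gives
$$0.1\le(1+2\beta/r)^{2Vr}\,(eQ/f)^f\,m^{-f}.$$
Since $r\log(1+2\beta/r)\ge\log(1+2\beta)$, it follows that $\log m=O(r\log(1+2\beta/r))$.

Suppose $r=\theta\log_bk$ with $\theta\le1$. As $\beta=O(b\log k)$, we get $\log m=O(\theta\log(2/\theta)\log k)$. Since $\log m=\Omega(\log k)$, this forces $\theta=\Omega(1)$. ∎

### B.2 Hiding a Random Modification

A *transcript* consists of the algorithm's coins, queries and answers. A query is *$A$-internal* if both its points belong to $A$. For an integer $W\ge1$, define $t_0=0$ and $t_{i+1}=W2^{t_i}$.

**Lemma 6.** *Fix an input $X$ and a set $A$ of its points. Let $(X^\omega,U_\omega)$ be a random input together with a subset of $A$, with $\Pr[x\in U_\omega]\le\pi$ for all $x$. Suppose that the true answers on $X$ and $X^\omega$ differ only on $A$-internal queries that involve a point of $U_\omega$. Let $\tau$ be the expected number of points involved in $A$-internal queries during the first $s$ rounds on $X$.*

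*Then the transcripts of the first $s+i$ rounds on $X$ and on the random input $X^\omega$ have total variation distance at most*
$$\pi\tau+2\pi Qi/W+\pi2^{t_i}\sqrt Q.$$

*Proof.* Let $\mathbb P$ and $\mathbb P_\omega$ be the laws of the transcript on $X$ and on $X^\omega$. Call a query *relevant* if it is $A$-internal and involves $U_\omega$. A fixed query is relevant with probability at most $2\pi$ over $\omega$. Let $D_l$ be the number of relevant queries in the first $s+l$ rounds.

The two laws agree until a relevant query is asked. Hence $\mathbb E_\omega\mathbb P_\omega(D_0>0)\le\pi\tau$.

The event $\{D_l\le t_l,\ D_{l+1}>t_{l+1}\}$ is determined by the transcript of the first $s+l$ rounds. On this event the likelihood ratio of that transcript is at most $2^{t_l}$, since each relevant answer contributes a factor of at most $2$. By Markov's inequality under $\mathbb P$,
$$\mathbb E_\omega\mathbb P_\omega(D_l\le t_l,\ D_{l+1}>t_{l+1})\le2^{t_l}\cdot\frac{2\pi Q}{t_{l+1}}=\frac{2\pi Q}W.$$
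Therefore $\mathbb E_\omega\mathbb P_\omega(D_i>t_i)\le\pi\tau+2\pi Qi/W$.

Now restrict all laws to the first $s+i$ rounds. Let $\mathbb P'_\omega$ be the law when the first $t_i$ relevant queries are answered from $X^\omega$ and all others from $X$, in both cases with noise. Its distance from $\mathbb P_\omega$ is at most $\mathbb P_\omega(D_i>t_i)$.

Reveal the answers one at a time. Under $\mathbb P$, the likelihood ratio of $\mathbb P'_\omega$ to $\mathbb P$ is a martingale with values in $[0,2^{t_i}]$, and it changes only at relevant queries. Its average over $\omega$ is thus a martingale that starts at $1$ and has at most $Q$ increments, each of size at most $2\pi2^{t_i}$. The final value $\rho$ has variance at most $Q(2\pi2^{t_i})^2$. So the distance between $\mathbb E_\omega\mathbb P'_\omega$ and $\mathbb P$ is $\frac12\mathbb E|\rho-1|\le\pi2^{t_i}\sqrt Q$. The triangle inequality completes the proof. ∎

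For $i=0$ the lemma also holds without noise.

### B.3 Nested Intervals

Let $B=Q/n$. For integers $J,L\ge1$, put
$$\varepsilon=\frac{10^{-3J}}L,\qquad w_1=\lceil B/\varepsilon\rceil,\qquad w_{j+1}=w_j^{L+1},\qquad W=w_J,$$
and define $t_i$ from $W$ as above.

**Lemma 7.** *If $2J-1\le k$ and $\max\{W,2^{t_{L-1}}\}\le n^{1/10}$, then $r\ge JL$.*

*Proof.* We use planar inputs, padded with zero coordinates. Let $m_j=w_j^L$ and $n_j=nw_1/w_j$, so that $n_{j+1}=n_j/m_j$. The hypotheses give, for $j\le J$,
$$n\ge10^{30},\qquad n_j\ge n^{9/10},\qquad\varepsilon\ge n^{-1/10},\qquad Q\le\varepsilon w_jn_j.$$

*Step 1: the inputs.* Let $I_1$ be an interval of $2\prod_{j<J}m_j$ integers. For $j<J$, cut $I_j$ into $m_j$ equal blocks, and let $I_{j+1}$ be a uniformly random block other than the first and the last.

Give each point an independent uniform label in $I_1$. Let $A_j$ be the set of points with label in $I_j$, so that $\mathbb E|A_j|=n_j$. Let $\mathcal G$ be the event that $n_j/2\le|A_j|\le2n_j$ for all $j$. By Chernoff bounds, $\Pr[\neg\mathcal G]\le\varepsilon/n$.

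In the input $X_1$, a point with label $v$ lies at $(v,-v)$. The *corner* of an interval $[a,a']$ with $a<a'$ is $(a',-a)$. It strictly dominates $(v,-v)$ for all $v\in[a,a']$, and corners of disjoint intervals are incomparable. To obtain $X_{j+1}$ from $X_j$, choose a uniform ordered pair of distinct points of $A_j\setminus A_{j+1}$, and move them to the corners of the two components of $I_j\setminus I_{j+1}$. If there is no such pair, do nothing.

In $X_j$, every point outside $A_j$ has its first coordinate outside $I_j$ and its second outside $-I_j$. This gives the following property.

> $(\ast)$ Moving points of $A_j$ within $I_j\times(-I_j)$ affects only $A_j$-internal queries.

Let $\tau_j$ be the number of points involved in $A_j$-internal queries during the first $(j-1)L$ rounds on $X_j$. Put $\alpha_j=\mathbb E\tau_j/n_j$. Then $\alpha_1=0$, and we show that $\alpha_j$ stays small.

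*Step 2: on $X_j$, few points meet their own block.* Let $j<J$. Let $T$ be the set of points of $A_j$ that are compared with a point of the same block of $I_j$ during the first $jL$ rounds on $X_j$. We claim that
$$\mathbb E|T|\le\mathbb E\tau_j+2Q/w_j.$$

Condition on $I_j$, $A_j$, the positions of all points outside $A_j$, the coins and the noise. The labels in $A_j$ are then independent and uniform in $I_j$. Write the block number of each label with $L$ digits in base $w_j$. We expose the labels gradually. To *open* a point means to expose its whole label.

- During the first $(j-1)L$ rounds, open both points of every $A_j$-internal query.
- In round $(j-1)L+i$, for $1\le i\le L$, expose the $i$-th digit of every point of $A_j$ once the queries are chosen. Then open both points of each $A_j$-internal query whose points agree on their first $i$ digits.

By $(\ast)$, the exposed information determines all answers so far. So the unexposed digits of unopened points remain independent and uniform. In the last $L$ rounds, a query with an unopened point therefore causes an opening with probability at most $1/w_j$. Every point of $T$ is opened, which proves the claim.

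Given $I_j$, the choice of $I_{j+1}$ is independent of the labels and of the run on $X_j$. Hence $\sigma=|T\cap A_{j+1}|$ satisfies
$$\frac{\mathbb E\sigma}{n_{j+1}}\le\frac{m_j}{m_j-2}\,(\alpha_j+2\varepsilon)\le2\alpha_j+4\varepsilon.$$

*Step 3: $X_{j+1}$ looks like $X_j$.* Condition on the labels, the intervals and $X_j$, with $\mathcal G$ holding. Then $|A_j\setminus A_{j+1}|\ge n_j/4$. By $(\ast)$, Lemma 6 applies to $X_j$ and $X_{j+1}$ with
$$A=A_j,\qquad\pi=8/n_j,\qquad s=(j-1)L,\qquad i=L-1.$$
Its second term is at most $16\varepsilon L$. Its third term is at most $8n^{1/10}\sqrt{W/n_j}\le8n^{-3/10}\le\varepsilon$. Average over the conditioning, counting zero outside $\mathcal G$. The mean distance between the transcripts of the first $jL-1$ rounds is then at most
$$\Delta_j:=8\alpha_j+17\varepsilon L.$$

This transcript determines the queries of round $jL$. Under the conditioning, $\sigma$ and $\tau_{j+1}$ are therefore the same function of the transcript, evaluated on $X_j$ and on $X_{j+1}$ respectively. That function is at most $2n_{j+1}$ on $\mathcal G$ and at most $n$ always. Hence
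$$\alpha_{j+1}\le(2\alpha_j+4\varepsilon)+2\Delta_j+\varepsilon\le18\alpha_j+39\varepsilon L.$$
It follows that $\alpha_J\le3\varepsilon L\,18^{J-1}$. Defining $\Delta_J$ by the same formula, we get $\Delta_J\le41\varepsilon L\,18^{J-1}\le0.041$.

*Step 4: the last skyline point.* On $\mathcal G$, split $A_J$ by identifiers into two parts $A'$ and $A''$, each of size at least $n_J/8$. Obtain $X'$ from $X_J$ by moving a uniform point of $A'$ to the corner of $I_J$. Obtain $X''$ in the same way using $A''$. In each input, the skyline consists of the $2J-1\le k$ moved points. It meets $A'$ for $X'$ and does not for $X''$.

The computation of Step 3 applies to $(X_J,X')$ and to $(X_J,X'')$. So the transcripts of the first $JL-1$ rounds on $X'$ and $X''$ have mean distance at most $2\Delta_J<0.1$. If $r<JL$, however, testing whether the output meets $A'$ shows that this mean distance is at least $0.98\Pr[\mathcal G]$. This is a contradiction. ∎

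### B.4 Proof of Theorem 2

Put $x=bk$, $y=\log_xn$ and $\lambda=\lambda_x(n)$. The bound on $d$ gives $B\le x^{O(1)}$.

We first show that $r=\Omega(\log_bk+\mu)$. If $y$ exceeds a suitable constant, take $L=1$ and $J=\min\{\lceil k/2\rceil,\lfloor\frac12\log y\rfloor\}$. Then $t_{L-1}=0$ and
$$\log W=2^{J-1}\log w_1=O\big(\sqrt y\,(\log x+\log y)\big)\le\tfrac1{10}\,y\log x=\tfrac1{10}\log n.$$
Lemma 7 gives $r=\Omega(\min\{k,\log(2+y)\})$. For bounded $y$ the same follows from $r\ge1$. Moreover,
$$\mu\le\min\{k,\log(2+y)\}+\log(1+\log_bk).$$
With Lemma 5, this yields $r=\Omega(\log_bk+\mu)$. So far Lemma 6 has been used only with $i=0$, so this bound also holds without noise. It proves the theorem when $\lambda$ is bounded by a constant.

If $\lambda$ is large, take $J=\lceil k/2\rceil$ and $L=\lfloor\lambda/4\rfloor$. Then $\log\log W\le(xL)^{O(1)}$, so
$$\log^*W\le\log^*x+\log^*L+O(1).$$
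We have $t_1=W$, and $t_{i+1}\le2^{2^{t_i}}$ for $i\ge1$. Therefore
$$\log^*t_L\le\log^*W+2L\le\log^*x+\lambda/2+\log^*\lambda+O(1)\le\log^*n-2.$$
Hence $\max\{W,2^{t_{L-1}}\}\le t_L<\log n\le n^{1/10}$. Lemma 7 gives $r\ge JL=\Omega(k\lambda)=\Omega(\mu\lambda)$. Together with Lemma 5, this proves the theorem. ∎
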